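# Learning the Bayes Classifier from a Reliable Level Set: Noisy Partial Labels with Gaussian-Smoothed Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label correction in noisy partial label learning relies on the idea that reliable annotation of confident samples suffices to recover the Bayes classifier everywhere. Existing proofs assume an oracle property of the trained network. We give a guarantee without such an oracle when the features are a bounded latent vector plus standard Gaussian noise. The joint law of the latent vector and the label is otherwise arbitrary. Candidate sets follow a symmetric channel above an unknown confidence level and an arbitrary law below it. The latent radius, the number of classes and a lower bound on the channel's signal are constants.

If the reliable region holds more than half of the mass, with fixed slack, iterative refinement approaches the Bayes risk in polynomial time in any dimension. One half is the optimal threshold. In fixed dimension and under a margin condition, the minimax disagreement with the Bayes classifier is $N^{-1/4+o(1)}$, against $N^{-1/2+o(1)}$ for exact labels. If the latent classes are also separated, the latter rate is attainable from any reliable level set, however small its mass. The main tool is a sharp, dimension-free inequality for the propagation of smallness.

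## 1 Introduction

In partial label learning (PLL), the learner receives a set of candidates in place of each true label [4]. Noisy PLL allows this set to miss the true label [1, 5]. Annotators tend to fail on the samples that are hardest to classify, and their errors there can be systematic. A wrong label may then be the most frequent candidate, so fitting the observed sets more accurately only reproduces the error.

Progressive correction starts from confident samples and works toward the decision boundary. Lian et al. [1], following Zhang et al. [2] and Xu et al. [3], prove that such a process approaches the Bayes classifier. These proofs assume *level set consistency*: the trained network's error at each point is at most a multiple of the noise rate among more confident points, plus a small constant. This postulates the extrapolation that needs explaining. It also gives no sample size or running time.

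This paper asks when the confident samples determine the Bayes classifier, and what the loss of the other labels costs. We answer both questions when the features contain Gaussian noise that is independent of the label and of the bounded latent signal. The contributions are as follows, under the assumptions of Section 3.1.

- We give a polynomial-time refinement algorithm that tolerates arbitrary annotation of a low-confidence region with mass bounded below one half. It uses $O(\log\log N)$ rounds, and its number of annotated samples does not depend on the dimension. It is not told the confidence threshold, the ambiguity level or the noise level.
- We determine the cost of the corruption in fixed dimension under a margin condition. Disagreement $\epsilon$ with the Bayes classifier takes $\epsilon^{-4+o(1)}$ samples instead of $\epsilon^{-2+o(1)}$.
- We show, in the same setting, that the loss in the exponent and the majority requirement both disappear when the latent classes are separated.

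Section 2 reviews earlier work. Section 3 gives the model, the algorithm, the theorems and their proofs. Section 4 discusses their scope, and Section 5 concludes.

## 2 Related Works

### 2.1 Noisy Partial Label Learning

Robust losses [5] and reweighting of non-candidate labels [6] limit the influence of noisy sets. The closest guarantees are those for progressive correction [1–3], from which we take the confidence function and its level sets. We replace their assumption on the learner with an assumption on the data.

### 2.2 Learning from Noisy Labels

Consistency results for standard classifiers require the noise to preserve the decision boundary [7]. Our corruption can move or erase it. Retraining has been analyzed for Gaussian mixtures with randomly flipped labels [8]. Smoothed agnostic learning [9] permits arbitrary labels, but measures error against those labels. Without distributional assumptions, even random noise can make multiclass linear classification hard for statistical query algorithms [10].

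### 2.3 Extrapolation and Gaussian Mixtures

Recovering an analytic function from part of its domain typically costs a power of the accuracy [11]. Statistical versions appear in truncated density estimation [12] and transfer learning [13]. There, the sampled region supplies valid data. Here it is unknown and is surrounded by misleading data.

Dimension-free small-value estimates are known for polynomials [14] and bounded analytic functions [15]. Theorem 1 gives the sharp exponent for Gaussian convolutions of boundedly supported measures. Its proof uses the familiar rotation of two Gaussian vectors, as in [16].

Three other ingredients are borrowed. Lemma 1 adapts the implicit moment method of Liu and Li [17] and Diakonikolas and Kane [18], who treat uncorrupted mixtures. The initialization is a Scheffé test [19] restricted to confident sets. The lower bound uses moment matching, as in [20].

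## 3 Methodology

### 3.1 Problem Definition

Let $(X,Y)\in\mathbb R^d\times\{1,\dots,C\}$. Write $\mu$ for the law of $X$, $p_j(x)$ for the posterior, and $h^*$ for the Bayes classifier. The confidence $u(x)$ is the difference between the two largest values of $p_j(x)$, and $L(m)=\{x:u(x)\ge m\}$. The learner observes $N$ independent copies of $(X,S)$, where $S$ is a candidate set.

**Assumption 1 (Smoothed features).** $X=Z+G$, where $|Z|\le R$ and $G\sim\mathcal N(0,I_d)$ is independent of $(Z,Y)$. We take $R\ge1$.

**Assumption 2 (Reliable level set).** There are $m\in(0,1)$, $q\ge0$ and $b\ge\beta>0$, with $q+b\le1$, such that
$$P(j\in S\mid X=x)=q+b\,p_j(x)\quad\text{for all }j\text{ and all }x\in L(m).\tag{1}$$
Outside $L(m)$, the conditional law of $S$ is arbitrary.

Equation (1) holds with $b=1-\eta-q$ if the true label is omitted with probability $\eta$ and each wrong label is included with probability $q$.

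**Assumption 3 (Confident majority).** $\mu(L(m+\beta))\ge\frac12+\beta$.

**Assumption 4 (Margin).** $\mu(u\le t)\le ct$ for all $t>0$.

If $u$ has a bounded density, as assumed in [1], and $\mu(L(m))>\frac12$, then Assumptions 3 and 4 hold for suitable constants.

The learner knows $R,C,\beta$, but not $m,q,b$. The letter $K$ denotes constants depending only on $R,C,\beta,c$ and on the parameters $\alpha,\theta,r$ named in a statement. Constants and $o(1)$ terms are uniform over the models considered. They do not depend on $d$ unless $d$ is declared fixed. Running time counts real arithmetic operations and Gaussian draws.

### 3.2 Observation and Motivation

Let $\gamma$ be the standard Gaussian measure and $\|\cdot\|_r$ the norm of $L^r(\gamma)$. Put $g_z(x)=\exp(\langle x,z\rangle-|z|^2/2)$ and $w_j=q+b\mathbf 1\{Y=j\}$. Define
$$F(x)=\mathbb E\,g_Z(x),\qquad \Phi_j^*(x)=\mathbb E[w_jg_Z(x)]=(q+bp_j(x))F(x).$$
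Then $d\mu=F\,d\gamma$ and $h^*=\arg\max_j\Phi_j^*$. The Jensen and Cauchy–Schwarz inequalities give
$$\int F^r\,d\gamma\le e^{r(r-1)R^2/2}\quad(r\notin(0,1)),\qquad \mu(A)\le e^{R^2/2}\gamma(A)^{1/2}.\tag{2}$$

Write $H^{[l]}$ for the degree-$l$ Hermite component of $H$. Since $\|g_z^{[l]}\|_2=|z|^l/\sqrt{l!}$, both $F$ and every $\Phi_j^*$ belong to the symmetric convex set
$$\mathcal E=\{H:\ \|H^{[l]}\|_2\le R^l/\sqrt{l!}\ \text{ for all }l\}.$$

Two properties of $\mathcal E$ drive the algorithm. First, a member that is small on a set of constant measure is small globally, at the cost of a square root. Second, a member with small norm is large only on a set whose measure is smaller than every power of that norm. Thus an approximate model very rarely trusts a corrupted sample, and this gain outweighs the loss from extrapolation.

### 3.3 Confident-Half Refinement

For $\Phi=(\Phi_1,\dots,\Phi_C)$, let $\|\Phi\|=\max_j\|\Phi_j\|_2$. Let $U_\Phi(x)$ be the difference between the two largest coordinates of $\Phi(x)$, divided by $|\Phi(x)|_1$. Set $U_\Phi(x)=0$ if $\Phi(x)=0$. Then
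$$U_{\Phi^*}=\kappa u,\qquad \kappa=\frac{b}{Cq+b}\in[\beta/C,1].$$

Put $t_{\max}=\lceil\log_2\log_2N\rceil+1$. Split the data into $2t_{\max}+1$ batches of size $n=N^{1-o(1)}$. We write $P_n$ for the average over the current batch.

#### 3.3.1 Choice of Model

For $n^{-1/2}\le\zeta\le\frac12$, let $k$ be the least integer with $\sum_{l>k}R^{2l}/l!\le\zeta^2/4$. Then $K^k=n^{o(1)}$ and $k!\le n^{1+o(1)}$. A *$\zeta$-model* is a class
$$\mathcal M=\Big\{\sum_{l\le k}\langle a_l,\phi_l\rangle:\ |a_l|\le R^l/\sqrt{l!}\Big\}.$$
Here $\phi_l$ is a vector of polynomials of degree at most $l$, and there are $D$ such features in total. We require three properties:

- the linear map from coefficients to $L^2(\gamma)$ has norm at most 2;
- every $\Phi_j^*$ is within $L^2(\gamma)$-distance $\zeta$ of $\mathcal M$;
- every member of $\mathcal M$ is within distance $n^{-5}$ of $\mathcal E$.

For fixed $d$, we use all orthonormal Hermite polynomials of degree at most $k$. This *Hermite model* has $D\le(k+1)^d$. For general $d$, we use the following construction.

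**Lemma 1.** Under Assumption 1, $\mathrm{poly}(d,n)$ time and unlabeled samples suffice to construct, with probability at least $1-1/n$, a $\zeta$-model with $D\le K(k+1)\zeta^{-2}$. Its features can be evaluated in polynomial time.

#### 3.3.2 Initialization

Take a $\zeta_0$-model, where $\zeta_0$ is a small constant, and a $\zeta_0$-net of it of constant size. A *proposal* is a pair $(\Phi,\tau)$ in which each $\Phi_j$ belongs to the net and $\tau\in[0,1]$ is a multiple of $\beta^2/(4C)$. Its trusted set is $E=\{U_\Phi\ge\tau\}$. Its score is
$$\max_{j,\,(\Phi',\tau')}\Big|P_n[\mathbf 1\{j\in S\}\psi]-\int\Phi_j\psi\,d\gamma\Big|,\qquad \psi=\mathbf 1_{E\cap E'}\operatorname{sign}(\Phi_j-\Phi_j'),$$
where $(\Phi',\tau')$ ranges over all proposals and $E'$ is its trusted set. Among proposals with $P_n(E)\ge\frac12$, choose one of least score.

#### 3.3.3 Sample Selection and Refitting

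Repeat the following two steps $t_{\max}$ times.

1. On a fresh batch, find the largest $\tau$ with $P_n(U_\Phi\ge\tau)\ge\frac12$. Set $E=\{U_\Phi\ge\tau\}$.
2. On another fresh batch, replace each $\Phi_j$ by a minimizer over $H\in\mathcal M$, to accuracy $1/n$, of
$$\int_EH^2\,d\gamma-2P_n[\mathbf 1_E(X)\mathbf 1\{j\in S\}H(X)].\tag{3}$$

The output is $h=\arg\max_j\Phi_j$.

### 3.4 Theoretical Analysis

**Theorem 1 (Propagation of smallness).** Let $\alpha\in(0,1]$ and $\theta\in(0,\frac12)$. In every dimension, if $H\in\mathcal E$ and $\gamma(E)\ge\alpha$, then
$$\|H\|_2\le K\|H\mathbf 1_E\|_1^\theta.$$
The inequality fails for every $\theta>\frac12$, even for $d=1$ and $E=[-1,1]$.

For a $\zeta$-model with $D$ features, put
$$\Lambda=\exp((\log n)^{2/3}),\qquad \delta_n=\zeta+\Lambda\sqrt{D/n}.$$
Call $\Phi$ *$\epsilon$-accurate* if $\|\Phi-\Phi^*\|\le\epsilon$ and every $\Phi_j$ is within $n^{-5}$ of $\mathcal E$.

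**Theorem 2 (One-round refinement).** Under Assumptions 1–3, there is a constant $\epsilon_0>0$ with the following property. Let $n$ be large and let $\Phi$ be $\epsilon$-accurate, where $1/n\le\epsilon\le\epsilon_0$. With probability at least $1-K/\Lambda$, one round produces $\Phi^{\rm new}$ satisfying
$$\|\Phi^{\rm new}-\Phi^*\|\le K(\delta_n+\epsilon^{12})^\theta\quad\text{for every }\theta\in(0,\tfrac12).$$

**Theorem 3 (Multi-round refinement).** Under Assumptions 1–3, the following hold with probability $1-o(1)$.

(a) In any dimension, use the model of Lemma 1 with $\zeta=n^{-1/4}$. The algorithm takes $\mathrm{poly}(d,N)$ time and additional unlabeled samples, and
$$P(h(X)\ne Y)-P(h^*(X)\ne Y)\le N^{-1/8+o(1)}.$$

(b) For fixed $d$, use the Hermite model with $\zeta=n^{-1/2}$. If Assumption 4 also holds, then, in polynomial time and with no additional samples,
$$\mu(h\ne h^*)\le N^{-1/4+o(1)}.$$

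**Theorem 4 (Optimality).** Fix $d\ge1$, $C\ge2$, $\beta\le1/250$, and $c$ larger than an absolute constant.

(a) Every learner has $\mu(h\ne h^*)\ge N^{-1/4-o(1)}$, with probability at least $\frac12-o(1)$, in some model satisfying Assumptions 1–4. This holds even if $\mu(L(m))\ge0.99$ and $S=\{Y\}$ on $L(m)$.

(b) If Assumption 3 is weakened to $\mu(L(m))\ge\frac12$, every learner has $\mathbb E\,\mu(h\ne h^*)\ge\frac12$ in some model, for every $N$.

(c) If $S=\{Y\}$ everywhere, the optimal rate under Assumptions 1 and 4 is $N^{-1/2+o(1)}$. The lower bound holds even for two latent classes at distance $2R$.

**Theorem 5 (Separated classes).** Fix $d$, $\Delta>0$ and any $m<1$. Suppose Assumptions 1, 2 and 4 hold, and the supports of $Z$ given different labels are at distance at least $\Delta$. A learner that knows neither $m$ nor $\Delta$ achieves $\mu(h\ne h^*)\le N^{-1/2+o(1)}$ with probability $1-o(1)$.

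The proofs follow.

#### Proof of Theorem 1

By Hermite truncation and passage to the limit, we may assume that $H$ is a polynomial. We first record four facts. Throughout, $x,x'$ are independent with law $\gamma$.

*Moments.* Hypercontractivity [21] gives $\|H^{[l]}\|_r\le(r-1)^{l/2}\|H^{[l]}\|_2$ for $r\ge2$. For $\vartheta\in(0,1)$, we also have $\|H^{[l]}\|_2\le\|H\|_2^\vartheta(R^l/\sqrt{l!})^{1-\vartheta}$. Summing over $l$ gives, for every $H\in\mathcal E$,
$$\|H\|_r\le K(r,\vartheta)\|H\|_2^\vartheta.\tag{4}$$

*Complex rotations.* Let $a,a'\in\mathbb C$ satisfy $a^2+a'^2=1$. Direct calculation gives
$$\mathbb E\big[g_z(ax+a'x')\overline{g_{z'}(ax+a'x')}\big]=\exp\big((|a|^2+|a'|^2)\langle z,z'\rangle\big).$$
Since $g_z$ generates the Hermite polynomials, comparison of coefficients yields
$$\mathbb E|H(ax+a'x')|^2=\sum_l(|a|^2+|a'|^2)^l\|H^{[l]}\|_2^2\le e^{R^2(|a|^2+|a'|^2)}.\tag{5}$$

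*Conditioning.* For real $a,a'$ as above, the map $x\mapsto ax+a'x'$ contracts relative entropy with respect to $\gamma$ by the factor $a^2$ [21]. By Pinsker's inequality,
$$|P(ax+a'x'\in B\mid x\in A)-\gamma(B)|\le|a|\sqrt{\tfrac12\log(1/\gamma(A))}.\tag{6}$$

*Interpolation.* Let $f$ be entire, let $\rho\ge2$, and put $M=\max_{|s|\le\rho}|f(s)|$. Suppose $|f|\le\delta'$ on a closed set $J\subset[-1,1]$ of length $|J|>0$. Then, for every integer $k\ge1$,
$$|f(1)|\le(4e/|J|)^k\delta'+2M(4/\rho)^k.\tag{7}$$
To see this, interpolate at $k$ points of $J$ with consecutive distances at least $|J|/k$. The absolute values of the Lagrange weights at 1 sum to at most $(4k/|J|)^{k-1}/(k-1)!\le(4e/|J|)^k$. The contour formula bounds the remainder by $\frac{\rho}{\rho-1}M(\frac{2}{\rho-1})^k$. Also, by subharmonicity, $M^2$ is at most three times the average of $|f|^2$ on $|s|=2\rho$.

Now let $\delta>0$ be an upper bound for $\|H\mathbf 1_E\|_1$. Since $\|H\|_2\le e^{R^2/2}$, we may assume that $\delta$ is small. Put $\ell=\log(1/\delta)$ and fix a small $\sigma>0$.

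*Step 1: from $E$ to most of the space.* By Markov's inequality, $\gamma(|H|\le2\delta/\alpha)\ge\alpha/2$. Suppose $A=\{|H|>\lambda\}$ has measure at least $1/8$. Condition on $x\in A$ and set
$$f(s)=H\big(x\sin(\pi s/2)+x'\cos(\pi s/2)\big).$$
By (6), each real $|s|\le\alpha/8$ satisfies $|f(s)|\le2\delta/\alpha$ with probability at least $\alpha/4$. Hence the set $J$ of such $s$ has length at least $\alpha^2/32$ with probability at least $\alpha/8$.

For fixed $\rho$, (5) bounds $\mathbb E[M^2\mid x\in A]$ by a constant. Some outcome therefore has both $|J|\ge\alpha^2/32$ and $M\le K(\rho)$. Since $f(1)=H(x)$, (7) gives
$$\lambda<(128e/\alpha^2)^k\,2\delta/\alpha+2K(\rho)(4/\rho)^k.$$
Take $k=\lceil\sigma\ell/\log(128e/\alpha^2)\rceil$, and choose the constant $\rho$ so large that $(4/\rho)^k\le\delta$. This forces $\lambda<K\delta^{1-\sigma}=:\delta_1$. Consequently,
$$\gamma(|H|>\delta_1)<1/8.\tag{8}$$

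*Step 2: from most of the space to rare sets.* Suppose now that $A=\{|H|>\lambda\}$ has measure at least $\delta^2$. Condition on $x\in A$ and set
$$f(s)=\tfrac12H\big(sx+\sqrt{1-s^2}\,x'\big)+\tfrac12H\big(sx-\sqrt{1-s^2}\,x'\big).$$
Odd powers of the square root cancel, so $f$ is a polynomial in $s$. Again $f(1)=H(x)$.

For real $|s|\le1/(8\sqrt\ell)$, (6) and (8) show that each of the two values of $|H|$ exceeds $\delta_1$ with probability at most $1/4$. Thus $|f(s)|\le\delta_1$ with probability at least $1/2$. The set $J$ of such $s$ has length at least $1/(16\sqrt\ell)$ with probability at least $1/4$.

Take $k=\lceil\ell/\log\ell\rceil$ and $\rho=\sqrt k$. By (5),
$$\mathbb E[M^2\mid x\in A]\le3e^{R^2(1+8k)}/\gamma(A).$$
Some outcome has the stated length of $J$ and has $M^2$ at most five times this bound. For that outcome, (7) gives
$$\lambda\le(64e\sqrt\ell)^k\delta_1+\gamma(A)^{-1/2}K^kk^{-k/2}.$$
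Both $\ell^{k/2}$ and $k^{k/2}$ equal $\delta^{-1/2+o(1)}$, while $K^k=\delta^{-o(1)}$. For small $\delta$, we obtain
$$\gamma(|H|>\lambda)\le\delta^2+\delta^{1-4\sigma}/\lambda^2\quad\text{for all }\lambda>0.$$

*Step 3: integration.* In $\|H\|_2^2=\int_0^\infty2\lambda\,\gamma(|H|>\lambda)\,d\lambda$, use this bound for $\delta\le\lambda\le\delta^{-1/2}$, and use the fourth moment for larger $\lambda$. Then
$$\|H\|_2^2\le\delta^2+\delta+3\ell\delta^{1-4\sigma}+\delta\|H\|_4^4.$$
By (4), $\|H\|_4\le K$. Choosing $4\sigma<1-2\theta$ proves the inequality.

For sharpness, take $H(x)=e^{-1/2}\sinh^k(x/k)$. This is a combination of functions $g_z$ with $|z|\le1$ and total absolute weight at most 1, so $H\in\mathcal E$. On $[-1,1]$ we have $|H|\le(2/k)^k$. On the other hand, $|\sinh t|\ge|t|$ gives $\|H\|_2\ge K^{-k}k^{-k/2}$. ∎

#### Proof of Lemma 1

Let $G'$ be an independent standard Gaussian vector. For a real tensor $\mathsf T$ of order $l$, define
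$$H_{\mathsf T}(x)=\mathbb E\langle\mathsf T,(x+iG')^{\otimes l}\rangle/\sqrt{l!}.$$
This is a Hermite polynomial of pure degree $l$, and its norm is at most the Frobenius norm $|\mathsf T|$. Since $g_z(x)=\mathbb E\,e^{\langle z,x+iG'\rangle}$, the degree-$l$ part of $\Phi_j^*$ is $H_{\mathsf M_l}/\sqrt{l!}$, where $\mathsf M_l=\mathbb E[w_jZ^{\otimes l}]$.

*Construction.* Put $\nu=\lceil K\zeta^{-2}\rceil$ and $\psi_0=1$. For $l=1,\dots,k$, define
$$\chi_l(v)=\psi_{l-1}(v)\otimes v,\qquad \Sigma_l=\mathbb E[\chi_l(Z)\chi_l(Z)^\top],\qquad \psi_l(v)=A_l\chi_l(v).$$
The rows of $A_l$ are the top $\nu$ orthonormal eigenvectors of an estimate of $\Sigma_l$, or all its eigenvectors if there are fewer. Then $\psi_l(v)=B_lv^{\otimes l}$, where $B_l=A_l(B_{l-1}\otimes I)$ has orthonormal rows. The recursion evaluates $\psi_l$ without forming $B_l$.

The vector $\xi=G+iG'$ is circularly symmetric, so $\mathbb E\,Q(z+\xi)=Q(z)$ for every polynomial $Q$. Therefore the real part of $\chi_l(X+iG')\chi_l(X+iG')^\top$ is unbiased for $\Sigma_l$.

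Each entry of this complex matrix has the form $\langle\mathsf T,(Z+\xi)^{\otimes2l}\rangle$ with $|\mathsf T|=1$. Expand it and use $\mathbb E|\langle\mathsf T',\xi^{\otimes a}\rangle|^2\le2^aa!|\mathsf T'|^2$. Its root mean square is at most
$$(R+\sqrt2)^{2l}\sqrt{(2l)!}\le n^{1+o(1)}.$$
By Chebyshev's inequality, $\mathrm{poly}(d,n)$ fresh samples per level estimate every $\Sigma_l$ within $1/\nu$ in operator norm, with total failure probability at most $1/(2n)$. Put $N_l=I-A_l^\top A_l$. Since $\operatorname{tr}\Sigma_l\le R^{2l}$, Weyl's inequality gives
$$\|N_l\Sigma_lN_l\|_{\rm op}\le3R^{2l}/\nu.$$

*Approximation.* Let $\Pi_l=B_l^\top B_l$. Then
$$\Pi_{l-1}\otimes I-\Pi_l=(B_{l-1}\otimes I)^\top N_l(B_{l-1}\otimes I).$$
For random vectors $v,v'$, Cauchy–Schwarz gives $|\mathbb E[v\otimes v']|^2\le\|\mathbb Evv^\top\|_{\rm op}\,\mathbb E|v'|^2$. Telescoping yields
$$|\mathsf M_t-\Pi_t\mathsf M_t|\le\sum_{l=1}^t\big|\mathbb E[N_l\chi_l(Z)\otimes w_jZ^{\otimes(t-l)}]\big|\le tR^t\sqrt{3/\nu}.$$

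Use the features $\phi_l(x)=\mathbb E\,\psi_l(x+iG')/\sqrt{l!}$. Their coefficient map has norm at most 1, and the resulting class lies in $\mathcal E$. The admissible coefficients $a_l=B_l\mathsf M_l/\sqrt{l!}$ approximate $\Phi_j^*$ with squared error at most
$$\frac3\nu\sum_t\frac{t^2R^{2t}}{t!}+\frac{\zeta^2}4\le\frac{\zeta^2}2.$$

Finally, replace the expectation in $\phi_l$ by the real part of an average over $n'$ fixed draws of $G'$. Each feature has expected squared $L^2(\gamma)$ error at most $2^k/n'$. For a suitable $n'=\mathrm{poly}(n)$, with probability at least $1-1/(2n)$ the coefficient map changes by at most $e^{-R^2/2}n^{-5}$ in operator norm. All three model properties follow. ∎

#### Proof of Theorem 2

We use two lemmas. Define $\operatorname{err}(x)=|\Phi(x)-\Phi^*(x)|_1/F(x)$.

**Lemma 2.** Let $\Phi$ be $\epsilon$-accurate, with $1/n\le\epsilon\le1$. For all $\theta\in(0,1)$ and $r\ge1$,
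$$\gamma(\operatorname{err}>\epsilon^\theta)\le K(\epsilon^r+n^{-4}).$$
The classifier $h=\arg\max_j\Phi_j$ has excess risk at most $K\epsilon$. Under Assumption 4, it satisfies $\mu(h\ne h^*)\le K\epsilon^\theta$.

*Proof.* Write $\Phi_j-\Phi_j^*=2H_j+H_j'$, with $H_j\in\mathcal E$, $\|H_j\|_2\le\epsilon$ and $\|H_j'\|_2\le n^{-5}$. By (2), (4) and Hölder's inequality,
$$\|H_j/F\|_{r'}\le K(r')\epsilon^{(1+\theta)/2},\qquad \|H_j'/F\|_1\le Kn^{-5}.$$
Markov's inequality, with $r'$ large, proves the first claim.

At every $x$, we have $b(p_{h^*}-p_h)\le\operatorname{err}$. Integrating against $\mu$ bounds the excess risk. Moreover, $h\ne h^*$ implies $\beta u\le\operatorname{err}$, so
$$\mu(h\ne h^*)\le c\epsilon^\theta/\beta+\mu(\operatorname{err}>\epsilon^\theta).$$
Apply (2) and the first claim with $r=2$. ∎

**Lemma 3.** Fix a set $E$, and let $E_{\rm bad}$ be the part of $E$ where the identity in (1) fails. With probability at least $1-K/\Lambda$, the fit (3) satisfies, for all $j$,
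$$\|(\Phi_j^{\rm new}-\Phi_j^*)\mathbf 1_E\|_2\le K\big(\delta_n+\gamma(E_{\rm bad})^{1/4}\big).$$

*Proof.* Let $\Omega=\{F\le\Lambda\}$. Optimizing the moment bound (2) gives $\gamma(\Omega^c)\le\exp(-(\log\Lambda)^2/(2R^2))$ for large $n$. This is smaller than every power of $1/n$. We may therefore assume that the whole batch lies in $\Omega$.

Put $\Gamma(x)=\mathbf 1_\Omega(x)P(j\in S\mid x)F(x)$. On the span of $\mathcal M$, consider the centered linear functional
$$\mathcal L(H)=P_n[\mathbf 1_{E\cap\Omega}\mathbf 1\{j\in S\}H]-\int_EH\Gamma\,d\gamma.$$
Equip this span with the norm of $L^2(E,\gamma)$. Summing variances over an orthonormal basis gives $\mathbb E\|\mathcal L\|^2\le D\Lambda/n$. Hence $\|\mathcal L\|\le\Lambda\sqrt{D/n}$ with probability at least $1-1/\Lambda$.

Both $\Gamma$ and $\Phi_j^*$ lie in $[0,F]$, and on $E$ they agree outside $E_{\rm bad}\cup\Omega^c$. Thus
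$$\|(\Gamma-\Phi_j^*)\mathbf 1_E\|_2\le\|F\|_4\,\gamma(E_{\rm bad}\cup\Omega^c)^{1/4}.$$
Choose $\Phi_j^\circ\in\mathcal M$ within $\zeta$ of $\Phi_j^*$, and put $H=\Phi_j^{\rm new}-\Phi_j^\circ$. Comparing objective values gives
$$\|H\mathbf 1_E\|_2^2\le2\|H\mathbf 1_E\|_2\big(\|(\Gamma-\Phi_j^\circ)\mathbf 1_E\|_2+\|\mathcal L\|\big)+1/n.$$
Solve this inequality and take a union bound over $j$. ∎

We now prove the theorem. Let $B=\{\operatorname{err}>\epsilon^{1/2}\}$. Lemma 2 gives $\gamma(B)\le K(\epsilon^{48}+n^{-4})$.

The gap between the two largest coordinates is 1-Lipschitz in $\ell_1$. Also,
$$\big|v/|v|_1-v'/|v'|_1\big|_1\le2|v-v'|_1/|v'|_1.$$
Since $|\Phi^*|_1\ge\beta F$, it follows that $|U_\Phi-\kappa u|\le2\operatorname{err}/\beta$. This bound is immediate where $\Phi=0$. For small $\epsilon_0$ and large $n$, we obtain
$$|U_\Phi-\kappa u|\le\kappa\beta/4\ \text{ outside }B,\qquad \mu(B)\le\beta/4.\tag{9}$$
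Assumption 3 now implies
$$\mu\big(U_\Phi\ge\kappa(m+3\beta/4)\big)\ge\tfrac12+3\beta/4.\tag{10}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, except with exponentially small probability, $\tau\ge\kappa(m+3\beta/4)$ and $\mu(E)\ge1/4$. Then (9) gives $E\setminus L(m)\subset B$, and (2) gives $\gamma(E)\ge e^{-R^2}/16$.

Lemma 3 bounds the new error on $E$ by $K(\delta_n+\epsilon^{12})$. Half of each error function is within $n^{-5}$ of $\mathcal E$, so Theorem 1 gives the global bound. ∎

#### Proof of Theorem 3

*Initialization.* Let $K_0\ge1$ be the constant of Theorem 2 for $\theta=1/4$. Decrease $\epsilon_0$ so that $\epsilon_0\le1/(2K_0)$, and require $2\zeta_0\le\epsilon_0$.

The net supplies a $2\zeta_0$-accurate vector $\Phi^\circ$. The threshold grid contains some $\tau^\circ\in[\kappa(m+\beta/2),\kappa(m+3\beta/4)]$. By (2), (9), (10) and the bound on $\gamma(B)$, the trusted set of this proposal satisfies
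$$\mu(E^\circ)\ge\tfrac12+3\beta/4,\qquad \mu(E^\circ\setminus L(m))\le K\zeta_0.$$

There are only constantly many proposals. With probability $1-o(1)$, all empirical averages in the initialization are within $o(1)$ of their expectations. Hence $(\Phi^\circ,\tau^\circ)$ is eligible and has score at most $K\zeta_0$, with $K$ independent of $\zeta_0$.

The chosen proposal $(\Phi,\tau)$ has no larger score. The two proposals test each other with the same functions $\psi$, up to sign, so
$$\int_{E\cap E^\circ}|\Phi_j-\Phi_j^\circ|\,d\gamma\le K\zeta_0.$$
Moreover, $\mu(E\cap E^\circ)\ge\beta/2$. By (2) and Theorem 1, $\|\Phi-\Phi^*\|\le K\zeta_0^{1/4}$. Fix $\zeta_0$ so that this is at most $\epsilon_0$.

*Iteration.* In both cases $\delta_n\to0$. Theorem 2 replaces an error bound $\epsilon$ by
$$K_0(\delta_n^{1/4}+\epsilon^3)\le\max\{2K_0\delta_n^{1/4},\epsilon^2\}.$$
After $t$ rounds, the error is therefore at most $\max\{2K_0\delta_n^{1/4},\epsilon_0^{2^t}\}$. Before the last round it is at most $2K_0\delta_n^{1/4}$. After that round it is at most $K\delta_n^\theta$ for every $\theta<1/2$. The total failure probability of the rounds is $O(t_{\max}/\Lambda)=o(1)$.

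In case (a), $D\le n^{1/2+o(1)}$ and $\delta_n=n^{-1/4+o(1)}$. In case (b), $D=n^{o(1)}$ and $\delta_n=n^{-1/2+o(1)}$. Lemma 2 gives both error bounds.

*Running time.* Membership in each trusted set is efficiently decidable. By hypercontractivity, each feature has fourth moment at most $16\cdot9^k$ under $\gamma$. Polynomially many Gaussian draws therefore approximate all the required integrals to any inverse-polynomial accuracy, with failure probability at most $1/n$.

With the sampled Gram matrix, (3) is a convex quadratic program over a product of balls. Its coefficients are polynomially bounded, except with probability $O(1/n)$. Projected gradient descent solves it to the required accuracy in polynomial time. ∎

#### Proof of Theorem 4

It suffices to prove the lower bounds for $d=1$ and $C=2$. Further coordinates can be pure noise, and further classes can have probability zero.

**(a)** Let $k$ be large and even, and put $T=\sqrt k$. Define
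$$V_0(x)=1-\frac{\cosh(x/2)}{\cosh(T/2)},\qquad V_1(x)=V_0(x)-\sinh^k\frac{x}{2k},$$
$$W(x)=1+\frac{\cosh(x/2)}{\cosh(T/2)}+\cosh^k\frac{x}{2k}+\cosh x.$$
For $i=0,1$, the functions $(W\pm V_i)/2$ are nonnegative combinations of exponentials $e^{zx}$ with $|z|\le1$. After a common normalization, they are the functions $p_1F$ and $p_2F$ of a model satisfying Assumption 1. The two models have the same marginal $\mu$, and their confidences are $u_i=|V_i|/W$.

*The level sets.* We have $\cosh x\le W\le4\cosh x$ and $|V_i|\le3\cosh(x/2)$. On $[-4,4]$, which has mass greater than $0.99$, we have $u_i\ge(1-o(1))/(4\cosh4)>1/125$. Thus Assumption 3 holds with $m=1/250$. The same bounds show that $L(m)\subset[-A,A]$ in both models, for an absolute constant $A$.

Set $S=\{Y\}$ on $[-A,A]$ and $S=\{1\}$ elsewhere. Then Assumption 2 holds with $q=0$ and $b=1$.

*The margin.* Each $V_i$ is even and decreasing on $[0,\infty)$. The positive zeros are $x_0=T$ and $x_1\in(T-1,T)$. For large $k$, we have $V_i'\le-0.1$ on $[T-2,\infty)$. Hence $u_i(x)\le t$ implies
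$$\min\{1,\big||x|-x_i\big|\}\le40t\cosh x.$$
The event $40t\cosh X\ge1$ has probability $O(t)$ by Markov's inequality. The remaining points lie within $\min\{1,40te^{T+1}\}$ of $\pm x_i$. There the Lebesgue density of $X$ is at most $e^{-(T-3)^2/2}$, so these points also have probability $O(t)$. This proves Assumption 4 uniformly in $k$.

*Indistinguishability.* The observed laws differ only on $[-A,A]$. There the label probabilities lie in $[1/3,2/3]$ and differ by at most $(A/k)^k$. The relative entropy between the two samples is $O(N(A/k)^{2k})$.

Take the least even $k>A$ with $(A/k)^{2k}\le1/(N\log N)$. Then the total variation distance tends to zero, and $k\log k=(\frac12+o(1))\log N$.

*Disagreement.* The Bayes classifiers differ on $(x_1,T)$. Since $|V_0'|\le1$ on $[0,T]$,
$$T-x_1\ge V_0(x_1)=\sinh^k\frac{x_1}{2k}\ge\Big(\frac{T-1}{2k}\Big)^k.$$
The density of $X$ on this interval is at least $e^{-O(k)}$. Its mass is therefore at least $k^{-k/2}e^{-O(k)}=N^{-1/4-o(1)}$. Any classifier disagrees with one of the two Bayes classifiers on at least half of this mass. The two-point testing bound proves (a).

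**(b)** Let $Z=\pm1$ with equal probability. In the first model, $Y=1$ if $Z=1$, and $Y$ is uniform on $\{1,2\}$ otherwise. In the second, $Y=2$ if $Z=-1$, and $Y$ is uniform otherwise.

The Bayes classifiers are the constants 1 and 2. The confidences are $(1+e^{\mp2x})^{-1}$, and Assumption 4 holds because $\mathbb E[1/u]<\infty$. The sets $L(1/2)$ are the two half-lines. Draw singleton labels from the first posterior when $x>0$ and from the second when $x<0$. This single observed law is valid for both models, which proves (b).

**(c)** For the upper bound, use the Hermite model with $\zeta=n^{-1/2}$. Apply Lemma 3 with $E=\mathbb R^d$, followed by Lemma 2.

For the lower bound, place the two latent classes at $\pm R$. Give class 1 prior probability $1/2$ or $1/2+1/(\sqrt N\log N)$. Assumption 4 holds, and the total variation distance between the samples tends to zero. The Bayes thresholds enclose an interval of mass $N^{-1/2-o(1)}$. ∎

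#### Proof of Theorem 5

Here constants may also depend on $d,m,\Delta$. Split the data into two batches of size $n$. Use the Hermite model with $\zeta=n^{-1/2}$, and put $T=\sqrt k$ and $\mathcal C=[-T,T]^d$.

*A reliable set determined by the features.* For the coordinate vectors $\mathbf e_i$, define
$$\Psi(x)=\sum_{i=1}^d\log\frac{F(x+\mathbf e_i)F(x-\mathbf e_i)}{F(x)^2}.$$
Let $(Z,Y)$ and $(Z',Y')$ be independent draws from the posterior at $x$. The $i$th ratio equals $\mathbb E\cosh(Z_i-Z_i')$. Also, $P(Y\ne Y')\ge1-\max_jp_j(x)\ge(1-u(x))/2$. Therefore
$$e^{\Psi(x)}\ge1+\tfrac12\mathbb E|Z-Z'|^2\ge1+\tfrac14\Delta^2(1-u(x)).\tag{11}$$

The function $\log F$ is $R$-Lipschitz. The integral of its second difference along any coordinate interval telescopes and is at most $2R$. Thus the nonnegative function $\Psi$ has average at most $dR/T$ over $\mathcal C$. In particular, $\Psi\le2dR/T$ on at least half of the cube's volume.

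*Estimating this set.* On the first batch, apply (3) with $E=\mathbb R^d$ and with $\mathbf 1\{j\in S\}$ replaced by 1. The proof of Lemma 3 gives $\widehat F\in\mathcal E$ with $\|\widehat F-F\|_2\le n^{-1/2+o(1)}$.

Every orthonormal product Hermite polynomial is bounded in absolute value by $e^{|x|^2/4}$ [22]. For continuous $H\in\mathcal E$, the argument for (4) therefore gives
$$|H(x)|\le e^{|x|^2/4}\sum_l(l+1)^{d/2}\|H^{[l]}\|_2\le Ke^{|x|^2/4}\|H\|_2^{3/4}.$$
Since $F(x)\ge e^{-R|x|-R^2/2}$, we have $\widehat F/F=1+O(n^{-1/3})$ on $[-T-1,T+1]^d$.

Define $\widehat\Psi$ using $\widehat F$, and set
$$E=\{x\in\mathcal C:\widehat\Psi(x)\le3dR/T\}.$$
For large $n$, this set fills at least half of $\mathcal C$. On it, $\Psi\le4dR/T\to0$, so (11) gives $E\subset L(m)$.

*Extrapolation.* We use the Brudnyi–Ganzburg inequality [23]. If $Q$ is a polynomial of degree at most $k$ and $E'$ is a measurable subset of a convex body $\mathcal C\subset\mathbb R^d$, then
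$$\sup_{\mathcal C}|Q|\le(4d|\mathcal C|/|E'|)^k\sup_{E'}|Q|.$$
Take $E'$ to be the part of $E$ where $Q^2$ is at most twice its Lebesgue average over $E$. Then $|E'|\ge|\mathcal C|/4$. The Gaussian density on $\mathcal C$ is at least $K^{-k}$, so $\sup_{\mathcal C}|Q|\le K^k\|Q\mathbf 1_E\|_2$.

Outside the cube, Chebyshev's growth bound along lines gives $|Q(x)|\le(2|x|_\infty/T)^k\sup_{\mathcal C}|Q|$. Since $\int(2|x|_\infty/T)^{2k}d\gamma\le d\,8^k$, we conclude that
$$\|Q\|_2\le K^k\|Q\mathbf 1_E\|_2.\tag{12}$$

Fit (3) on $E$ using the second batch. By Lemma 3, the error on $E$ is at most $n^{-1/2+o(1)}$. Apply (12) to the difference between each fitted coordinate and the Hermite truncation of $\Phi_j^*$. Since $K^k=n^{o(1)}$, the global error is also at most $n^{-1/2+o(1)}$. Lemma 2 completes the proof. ∎

## 4 Discussion

**(1) Relation to IRNet.** Adding $h(x)$ to a candidate set makes it contain the Bayes label except with probability at most $\mu(h\ne h^*)$. Theorems 3(b) and 5 thus give finite-sample counterparts of both conclusions of the multi-round theorem in [1]. They do not analyze IRNet itself. Our algorithms refit on original annotations and never train on corrected labels.

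**(2) Meaning of reliability.** A pure level set in [1] is defined through the Bayes label. Assumption 2 instead requires the annotation frequencies to reflect the posterior there. Our extrapolation uses this additional information. It also uses the Gaussian noise in an essential way: an assumption of infinite differentiability alone would permit a bump inside the corrupted region to move the boundary undetected.

**(3) Scope.** The noise covariance is known, and the corruption is a conditional law fixed before sampling. The constants grow very rapidly with $R$ and $1/\beta$, and the $o(1)$ terms vanish slowly. The results identify exponents, not practical sample sizes. The dimension-free exponent $1/8$ is not claimed to be optimal.

## 5 Conclusions

For bounded latent features with Gaussian noise, reliable annotation of a confident majority suffices to approach the Bayes risk in polynomial time. In fixed dimension under a margin condition, corrupting the remaining labels squares the worst-case sample complexity, up to subpolynomial factors. For separated latent classes, it leaves the exponent unchanged at every confidence threshold. The optimal dimension-free exponent and the corresponding theory for non-Gaussian perturbations remain open.
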